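\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Ass}{Assumption}
\newtheorem{Prop}{Proposition}
\theoremstyle{remark}
\newtheorem{Rem}{Remark}
\DeclareMathOperator{\avg}{avg}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cY}{\mathcal{Y}}

\title{A Short Convergence Proof for Distributed Minimax Optimization\\ with Stepsize Tracking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the convergence theorem of Huang, Li, Shen, He and Xu (2024) for D-AdaST, a distributed adaptive method for nonconvex-strongly-concave minimax problems. The main idea is to measure the dual error by a Moreau envelope of the dual gap, with one proximal point shared by all nodes. Neither communication nor projection increases this quantity, and its drift under a primal step can be bounded without differentiating the inner maximizer. A single descent inequality then replaces the original two-phase analysis. We recover the stated rate for all exponents $0<\beta<\alpha<1$, with the same transient times and the same dependence on the spectral gap, and hence the complexity $\tilde{\mathcal O}(\epsilon^{-(4+\eta)})$ for every $\eta>0$. The proof uses no second derivatives and allows the dual constraint to be active.
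\end{abstract}

\section{Introduction}

Robust and adversarial learning lead to problems of the form
\[
\min_{x\in\R^p}\ \max_{y\in\cY}\ f(x,y),
\]
often with the data spread over a network. When $f$ is nonconvex in $x$ and strongly concave in $y$ (NC-SC), the guarantees for gradient descent ascent (GDA) require the primal stepsize to be smaller than the dual one by a problem-dependent factor \citep{lin2020,yang2022nest}. TiAda \citep{li2023} reaches this time-scale separation without tuning, by using AdaGrad-type stepsizes with two different exponents.

Over a network, nodes that compute such stepsizes on their own may disagree forever. \citet{huang2024} showed that this can prevent convergence. Their remedy, D-AdaST, lets neighbors average their accumulated gradient norms, and their main theorem states that this restores the centralized rate.

Their proof runs through nine lemmas. It bounds the dual gap in two phases, before and after the time scales separate. The second phase relies on a Taylor expansion of the maximizer $y^*(x)$ and on a separate estimate for the correlation between noise and stepsizes. Another lemma counts the iterations at which a telescoping coefficient has the wrong sign. This suggests the following question:

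\smallskip
\emph{Can the rate of D-AdaST be derived from one first-order descent inequality that holds at every iteration?}
\smallskip

\textbf{Contributions.} We show that it can.
\begin{itemize}
\item We analyze the dual variable through a Moreau envelope of the gap $\max_{y'}f(x,y')-f(x,y)$. The resulting inequality (Lemma~\ref{lem:descent}) needs no phases, no expansion of $y^*$ and no counting argument.
\item We compare every local stepsize with a common one, computed from the smallest accumulators in the network \emph{before} sampling. Disagreement between nodes and correlation with the noise become a single bias term. All remaining errors are summed along each sample path (Lemma~\ref{lem:remainder}).
\item The argument needs less than the original. It drops the Lipschitz assumption on second derivatives, and its constants do not involve the stepsize inconsistency parameters of \citet{huang2024}. It also covers active constraints, where $y^*$ need not be differentiable (Remark~\ref{rem:smooth}).
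\end{itemize}

\subsection{Related Works}

\textbf{Adaptive minimax methods.} The algorithm and the theorem studied here are due to \citet{huang2024}, whose proof is the only one we know of. It extends the analysis of TiAda \citep{li2023}, which exploits the smoothness of $y^*$ as in \citet{chen2021}. \citet{wang2026} study a centralized Riemannian version, and their fastest stochastic rate also assumes second-order smoothness and an interior maximizer. \citet{zhai2025} apply stepsize tracking to bilevel problems. \citet{zhai2026} and \citet{lihuang2026} obtain sharper rates for different algorithms, which are centralized and unconstrained. From \citet{li2023} and \citet{huang2024} we retain two devices: dividing the descent inequality by the stepsize before summing, and cancelling the dual drift against a spare squared gradient in the primal descent.

\textbf{Potential functions and proof techniques.} The unsmoothed dual gap is an established potential for unconstrained GDA \citep{yang2022faster}, and \citet{lihuang2026} combine it with adaptive stepsizes. Bounding a Moreau envelope by reusing the previous proximal point is the technique of \citet{davis2019}. \citet{chen2020} carried it to projected methods over networks. In minimax optimization such smoothing is usually applied to the primal variable \citep{lin2020,zhang2020}. Our potential combines these ideas on the dual side. Comparing an AdaGrad stepsize with one that ignores the current sample is familiar from \citet{ward2020}. Lemma~\ref{lem:acc}(b) is a network version of a standard summation bound \citep{auer2002}, and the geometric consensus estimate is also standard \citep{nedic2009}.

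\textbf{Notations.} We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_2$ for the spectral norm, $\mathcal P_{\cY}$ for the projection onto $\cY$, and $\mathbf J$ for the $n\times n$ matrix with all entries $1/n$. Averages over nodes are written $\avg_i=\frac1n\sum_{i=1}^n$ or with a bar, as in $\bar x_k=\avg_i x_{i,k}$. The primal function is $\Phi(x)=\max_{y\in\cY}f(x,y)$, with maximizer $y^*(x)$. The symbol $\E_k$ denotes expectation given the samples of iterations $0,\dots,k-1$. Numbered items of \citet{huang2024} refer to the arXiv version of June 2024.

\section{The Distributed Adaptive Minimax Method}

A network of $n$ nodes seeks to solve
\begin{equation}\label{eq:problem}
\min_{x\in\R^p}\ \max_{y\in\cY}\ f(x,y)=\avg_i f_i(x,y),
\qquad f_i(x,y)=\E_{\xi_i}\big[F_i(x,y;\xi_i)\big],
\end{equation}
where $\cY\subset\R^d$ is nonempty, closed and convex. Node $i$ samples gradients of $f_i$ and gives weight $W_{ij}$ to messages from node $j$. Algorithm~\ref{alg} restates Algorithm~1 of \citet{huang2024}, with the two factors of its primal stepsize multiplied together. Their matrix form averages the accumulators slightly earlier, and Appendix~\ref{app:ext} covers that variant too.

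\begin{algorithm}[ht]
\caption{D-AdaST \citep{huang2024}}\label{alg}
\textbf{Input:} points $x_{i,0}\in\R^p$ and $y_{i,0}\in\cY$; $m^x_{i,0}=m^y_{i,0}=c>0$; $\gamma_x,\gamma_y>0$; $0<\beta<\alpha<1$.

For $k=0,1,\dots$, each node $i$ performs the following steps, with $z\in\{x,y\}$.
\begin{enumerate}
\item Draw fresh samples and compute $g^z_{i,k}=\nabla_zF_i(x_{i,k},y_{i,k};\xi^z_{i,k})$.
\item Set $\hat m^z_{i,k}=m^z_{i,k}+\|g^z_{i,k}\|^2$, \ $v_{i,k}=\max\{\hat m^x_{i,k},\hat m^y_{i,k}\}$ \ and \ $u_{i,k}=\hat m^y_{i,k}$.
\item Communicate and update:
\begin{align*}
m^z_{i,k+1}&=\textstyle\sum_jW_{ij}\,\hat m^z_{j,k},\\
x_{i,k+1}&=\textstyle\sum_jW_{ij}\big(x_{j,k}-\gamma_xv_{j,k}^{-\alpha}g^x_{j,k}\big),\\
y_{i,k+1}&=\textstyle\mathcal P_{\cY}\Big(\sum_jW_{ij}\big(y_{j,k}+\gamma_yu_{j,k}^{-\beta}g^y_{j,k}\big)\Big).
\end{align*}
\end{enumerate}
\end{algorithm}

\section{Convergence Analysis}

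\subsection{Assumptions}

The first three conditions hold for all $i$, all $x,x'\in\R^p$, all $y,y'\in\cY$ and $z\in\{x,y\}$.

\begin{Ass}[Strong concavity]\label{ass:sc}
For some $\mu>0$,
\[
f_i(x,y')\le f_i(x,y)+\langle\nabla_yf_i(x,y),y'-y\rangle-\tfrac\mu2\|y'-y\|^2 .
\]
\end{Ass}

\begin{Ass}[Smoothness]\label{ass:smooth}
For some $L\ge\mu$, with $\kappa:=L/\mu$,
\[
\|\nabla_zf_i(x,y)-\nabla_zf_i(x',y')\|^2\le L^2\big(\|x-x'\|^2+\|y-y'\|^2\big).
\]
\end{Ass}

\begin{Rem}[No second derivatives]\label{rem:smooth}
\citet{huang2024} also assume that $\nabla^2_{xy}f_i$ and $\nabla^2_{yy}f_i$ are Lipschitz, in order to make $y^*$ smooth (their Lemma~2). That step needs a further condition, such as an interior maximizer. For example, $f(x,y)=y\sin x-y^2/2$ with $\cY=[0,1]$ satisfies all their assumptions, but $y^*(x)=\max\{\sin x,0\}$ is not differentiable. Our proof applies to this example.
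\end{Rem}

\begin{Ass}[Stochastic gradients]\label{ass:grad}
$\E_{\xi_i}[\nabla_zF_i(x,y;\xi_i)]=\nabla_zf_i(x,y)$ and $\|\nabla_zF_i(x,y;\xi_i)\|\le C$.
\end{Ass}

\begin{Ass}[Connectivity]\label{ass:graph}
$W$ is doubly stochastic (nonnegative, with unit row and column sums), and $\rho_W:=\|W-\mathbf J\|_2^2<1$.
\end{Ass}

\begin{Ass}[Bounded primal function]\label{ass:phi}
$\Phi^{\max}:=\sup\Phi$ and $\Phi^*:=\inf\Phi$ are finite.
\end{Ass}

\begin{Rem}
Assumption~\ref{ass:phi} is implicit in \citet{huang2024}: the quantity $\Phi^{\max}-\Phi^*$ appears in their Lemma~3 and in their final bound. Some such condition is necessary, since $f(x,y)=x-y^2/2$ has $\nabla\Phi\equiv1$. For the rate in the number of iterations alone, $\Phi^*>-\infty$ suffices (Proposition~\ref{prop:lower}).
\end{Rem}

\subsection{Main Results}

We write $\lesssim$ for an inequality up to a factor that depends only on $\alpha,\beta,\gamma_x,\gamma_y,c,L,\mu,C$, on $\Phi^{\max}-\Phi^*$, and on the mean squared distance of the initial points from their average. This factor does not depend on $K$, $W$ or $n$. The notation $\tilde{\mathcal O}$ also hides $\log(2K)$ and $\log(2n)$. The following is Theorem~2 of \citet{huang2024}. We prove it in Appendices~\ref{app:support}--\ref{app:thm}.

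\begin{Thm}\label{thm:main}
Let Assumptions~\ref{ass:sc}--\ref{ass:phi} hold, let $0<\beta<\alpha<1$, and let
\begin{equation}\label{eq:K}
K=\Omega\left(\max\left\{\Big(\frac{\gamma_x^2\kappa^4}{\gamma_y^2}\Big)^{\frac1{\alpha-\beta}},\ \Big(\frac1{(1-\rho_W)^2}\Big)^{\max\{\frac1\alpha,\frac1\beta\}}\right\}\right).
\end{equation}
Then the iterates of Algorithm~\ref{alg} satisfy
\begin{equation}\label{eq:rate}
\frac1K\sum_{k=0}^{K-1}\E\|\nabla\Phi(\bar x_k)\|^2
=\tilde{\mathcal O}\left(\frac1{K^{1-\alpha}}+\frac1{(1-\rho_W)^\alpha K^\alpha}+\frac1{K^{1-\beta}}+\frac1{(1-\rho_W)K^\beta}\right).
\end{equation}
\end{Thm}

\begin{Rem}[Complexity]
Take $\beta=2/(4+\eta)$ and $\alpha=1-\beta$. The right side of \eqref{eq:rate} then falls below $\epsilon^2$ after $\tilde{\mathcal O}(\epsilon^{-(4+\eta)})$ iterations. This choice uses no knowledge of $L$, $\mu$ or $\rho_W$.
\end{Rem}

\begin{Rem}[Transient times and constants]
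The proof gives a bound for every $K\ge1$, namely \eqref{eq:allK}. Each condition in \eqref{eq:K} serves to absorb one of its terms. The number of nodes enters only through a lower-order term of size $\log(2n)\log(2K)/((1-\rho_W)K)$. The constants of \citet{huang2024} depend on bounds $\zeta_v,\zeta_u$ for the stepsize inconsistency. If we allow that dependence, the factor $\log(2n)$ disappears (Proposition~\ref{prop:zeta}).
\end{Rem}

\section{Conclusion}

The convergence theorem for D-AdaST follows from one descent inequality and one pathwise bound on its remainder. The simplification comes from smoothing the dual gap, which removes any need to differentiate the maximizer. Taking $n=1$ gives the rate for TiAda with equal initial accumulators, measured by $\nabla\Phi$, without second-order smoothness or an interior maximizer. Like the original, our argument relies on bounded stochastic gradients.

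\appendix

\section{Proof of the main results}

Fix $K\ge1$ and put
\[
\sigma=\sqrt{\rho_W},\quad
\tau=\frac1{1-\sigma}\le\frac2{1-\rho_W},\quad
T=\Big(\frac{4\gamma_x^2\kappa^4}{\gamma_y^2}\Big)^{\frac1{\alpha-\beta}},\quad
M=c+KC^2,\quad
I_s=\int_c^M\frac{dt}{t^s}.
\]
Define the common stepsizes $a_k$ and $b_k$ by
\begin{equation}\label{eq:ref}
u_k=\min_i m^y_{i,k},\qquad v_k=\max\Big\{\min_i m^x_{i,k},\,u_k\Big\},\qquad
a_k=\gamma_xv_k^{-\alpha},\qquad b_k=\gamma_yu_k^{-\beta}.
\end{equation}
They are determined before the samples of iteration $k$ are drawn. They are nonincreasing, because neither accumulating nor averaging lowers a minimum. Also $c\le u_k\le v_k\le M$ for $k\le K$. In terms of the rescaled gradients
\[
\tilde g^x_{i,k}=(v_k/v_{i,k})^\alpha g^x_{i,k},\qquad \tilde g^y_{i,k}=(u_k/u_{i,k})^\beta g^y_{i,k},
\]
the local steps of node $i$ are exactly $-a_k\tilde g^x_{i,k}$ and $b_k\tilde g^y_{i,k}$. We denote the gradient sizes and, for $z\in\{x,y\}$, the consensus errors by
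\[
X_k=\big(\avg_i\|\tilde g^x_{i,k}\|^2\big)^{1/2},\qquad
Y_k=\big(\avg_i\|\tilde g^y_{i,k}\|^2\big)^{1/2},\qquad
\delta^z_k=\big(\avg_i\|z_{i,k}-\bar z_k\|^2\big)^{1/2}.
\]
By Assumption~\ref{ass:grad},
\begin{equation}\label{eq:bias}
\begin{gathered}
\E_k\big[\avg_i\tilde g^z_{i,k}\big]=\nabla_zf(\bar x_k,\bar y_k)+\E_k[e^z_k],\qquad\text{where}\\
e^z_k:=\avg_i\big(\tilde g^z_{i,k}-g^z_{i,k}\big)+\avg_i\big(\nabla_zf_i(x_{i,k},y_{i,k})-\nabla_zf_i(\bar x_k,\bar y_k)\big).
\end{gathered}
\end{equation}

\textbf{Proof Sketch.} We follow two potentials, $\Phi_k:=\Phi(\bar x_k)$ and the smoothed dual gap
\begin{equation}\label{eq:Psi}
\Psi_k:=\min_{w\in\cY}\Big\{\Phi(\bar x_k)-f(\bar x_k,w)+\frac\mu2\avg_i\|y_{i,k}-w\|^2\Big\}.
\end{equation}
For fixed $w$, the expression in braces is smooth in $\bar x_k$ and quadratic in the $y_{i,k}$. We therefore bound $\Psi_{k+1}$ by inserting the minimizer from iteration $k$. This bounds $\|\nabla\Phi(\bar x_k)\|^2$ by the decrease of the two potentials plus the remainder
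\begin{equation}\label{eq:R}
R_k:=a_kX_k^2+b_kY_k^2+T^\alpha a_k^2X_k^2+\|e^x_k\|^2+\|e^y_k\|^2+\delta^y_kY_k
\end{equation}
(Lemma~\ref{lem:descent}). Lemma~\ref{lem:remainder} sums the remainders, and the theorem follows by telescoping.

\subsection{Supporting lemmas}\label{app:support}

The first lemma collects standard consequences of strong concavity. We use the theorem of \citet{danskin1967} in the following form: if $\cY$ is compact, $f$ and $\nabla_xf$ are continuous, and the maximizer is unique, then $\Phi$ is differentiable with $\nabla\Phi(x)=\nabla_xf(x,y^*(x))$.

\begin{Lem}[The inner problem]\label{lem:inner}
Let Assumptions~\ref{ass:sc}--\ref{ass:grad} hold.
\begin{itemize}
\item[(a)] The diameter of $\cY$ is at most $2C/\mu$, and $\nabla\Phi(x)=\nabla_xf(x,y^*(x))$ is $2\kappa L$-Lipschitz.
\item[(b)] If $y\in\cY$ and $w$ maximizes $f(x,\cdot)-\frac\mu2\|\cdot-y\|^2$ over $\cY$, then
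\[
\|w-y^*(x)\|\le\|w-y\|,\qquad \langle\nabla_yf(x,y),w-y\rangle\ge2\mu\|w-y\|^2 .
\]
\end{itemize}
\end{Lem}

\begin{proof}
Strong concavity gives
\begin{equation}\label{eq:mono}
\mu\|y-w\|^2\le\langle\nabla_yf(x,w)-\nabla_yf(x,y),\,y-w\rangle\qquad(y,w\in\cY).
\end{equation}
Since $\|\nabla_yf\|\le C$, this bounds the diameter, so Danskin's theorem applies. Now suppose that $w\in\cY$ and $\nu\in\R^d$ satisfy
\begin{equation}\label{eq:vi}
\langle\nabla_yf(x,w)-\nu,\,y'-w\rangle\le0\quad\text{for all }y'\in\cY .
\end{equation}
Take $y=y'=y^*(x)$ in \eqref{eq:mono} and \eqref{eq:vi}. By the optimality of $y^*(x)$ we get $\mu\|y^*(x)-w\|^2\le\langle\nu,y^*(x)-w\rangle$, and hence $\|y^*(x)-w\|\le\|\nu\|/\mu$.

For (a), apply this to $w=y^*(x')$ and $\nu=\nabla_yf(x,w)-\nabla_yf(x',w)$. It shows that $y^*$ is $\kappa$-Lipschitz, so $\nabla\Phi$ has Lipschitz constant $L(1+\kappa)\le2\kappa L$. For (b), the optimality condition of $w$ is \eqref{eq:vi} with $\nu=\mu(w-y)$, which gives the first inequality. Adding \eqref{eq:vi} at $y'=y$ to \eqref{eq:mono} gives the second.
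\end{proof}

The second lemma contains all that we need about stepsize tracking.

\begin{Lem}[The accumulators]\label{lem:acc}
Under Assumptions~\ref{ass:grad} and~\ref{ass:graph}, the following hold on every sample path.
\begin{itemize}
\item[(a)] Both $v_{i,k}-v_k$ and $u_{i,k}-u_k$ lie in $[0,D]$, where $D:=C^2\tau(3+\log n)$.
\item[(b)] For every $s>0$, both $\sum_{k<K}\avg_i v_{i,k}^{-s}\|g^x_{i,k}\|^2$ and $\sum_{k<K}\avg_i u_{i,k}^{-s}\|g^y_{i,k}\|^2$ are at most $I_s$.
\end{itemize}
\end{Lem}

\begin{proof}
(a) Unrolling the recursion for $m^z$ gives
\begin{equation}\label{eq:unroll}
m^z_{i,k}-\bar m^z_k=\sum_{l=1}^k\sum_j(W^l-\mathbf J)_{ij}\,\|g^z_{j,k-l}\|^2 .
\end{equation}
The inner sum is a difference of two weighted means of numbers in $[0,C^2]$, so its absolute value is at most $C^2$. It is also at most $\sqrt n\,\sigma^lC^2$, because $W^l-\mathbf J=(W-\mathbf J)^l$. As $\sigma\le\exp(-1/\tau)$,
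\[
|m^z_{i,k}-\bar m^z_k|\le C^2\int_0^\infty\min\big\{1,\sqrt n\exp(-t/\tau)\big\}\,dt=C^2\tau\big(1+\tfrac12\log n\big).
\]
Thus $0\le\hat m^z_{i,k}-\min_jm^z_{j,k}\le D$ for both $z$, and (a) follows.

(b) The function $\phi(m)=\int_c^mt^{-s}dt$ is concave. By its tangent bound at $\hat m^z_{i,k}$, and then by Jensen's inequality for the doubly stochastic matrix $W$,
\[
\avg_i\frac{\|g^z_{i,k}\|^2}{(\hat m^z_{i,k})^s}
\le\avg_i\phi(\hat m^z_{i,k})-\avg_i\phi(m^z_{i,k})
\le\avg_i\phi(m^z_{i,k+1})-\avg_i\phi(m^z_{i,k}).
\]
The sum over $k<K$ is at most $\avg_i\phi(m^z_{i,K})\le\phi(M)=I_s$. Finally, $v_{i,k}\ge\hat m^x_{i,k}$ and $u_{i,k}=\hat m^y_{i,k}$.
\end{proof}

\subsection{Key lemmas}

\begin{Lem}[Descent inequality]\label{lem:descent}
Under Assumptions~\ref{ass:sc}--\ref{ass:graph}, there is a constant $A\lesssim1$ such that for every $k$,
\begin{equation}\label{eq:descent}
\|\nabla\Phi(\bar x_k)\|^2\le\E_k\left[2\,\frac{\Phi_k-\Phi_{k+1}}{a_k}+8\kappa^2\,\frac{\Psi_k-\Psi_{k+1}}{b_k}+AR_k\right].
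\end{equation}
\end{Lem}

\begin{proof}
We drop the index $k$ where no confusion arises. Let $w$ be the minimizer in \eqref{eq:Psi}, and put
\[
q=\|w-\bar y\|,\qquad h=\E_k\big[\avg_i\tilde g^x_i\big],\qquad r=a/b .
\]
None of these depends on the current samples. Since $\avg_i\|y_i-w\|^2=\|\bar y-w\|^2+(\delta^y)^2$, Lemma~\ref{lem:inner}(b) applies to $w$ at the point $(\bar x,\bar y)$. It gives $\|w-y^*(\bar x)\|\le q$ and $\|\bar y-y^*(\bar x)\|\le2q$. Together with \eqref{eq:bias}, we obtain
\begin{gather}
\|\nabla\Phi(\bar x)-\nabla_xf(\bar x,w)\|\le Lq,\qquad
\|\nabla\Phi(\bar x)-h\|\le2Lq+\|\E_ke^x\|,\label{eq:facts}\\
\big\langle\bar y-w,\ \E_k[\avg_i\tilde g^y_i]\big\rangle\le-2\mu q^2+q\|\E_ke^y\|.\label{eq:ascent}
\end{gather}

\emph{Primal potential.} The step $\bar x_{k+1}-\bar x_k=-a\avg_i\tilde g^x_i$ has conditional mean $-ah$ and length at most $aX$. By Lemma~\ref{lem:inner}(a),
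\[
\E_k\Phi_{k+1}\le\Phi_k-a\langle\nabla\Phi(\bar x),h\rangle+\kappa La^2\,\E_kX^2 .
\]
Insert $2\langle\nabla\Phi,h\rangle=\|\nabla\Phi\|^2+\|h\|^2-\|\nabla\Phi-h\|^2$ and use \eqref{eq:facts} to get
\begin{equation}\label{eq:primal}
\|\nabla\Phi(\bar x)\|^2+\|h\|^2\le8L^2q^2+\E_k\Big[2\,\frac{\Phi_k-\Phi_{k+1}}a+2\|e^x\|^2+2\kappa LaX^2\Big].
\end{equation}

\emph{Dual potential.} Neither averaging with $W$ nor projecting onto $\cY$ increases the mean squared distance to $w\in\cY$. Hence
\begin{align*}
\avg_i\|y_{i,k+1}-w\|^2&\le\avg_i\|y_i+b\tilde g^y_i-w\|^2\\
&\le\avg_i\|y_i-w\|^2+2b\langle\bar y-w,\avg_i\tilde g^y_i\rangle+2b\,\delta^yY+b^2Y^2,
\end{align*}
where we split $y_i-w=(\bar y-w)+(y_i-\bar y)$ and used the Cauchy--Schwarz inequality. The function $\Phi-f(\cdot,w)$ has a $3\kappa L$-Lipschitz gradient, whose norm at $\bar x$ is at most $Lq$ by \eqref{eq:facts}. Its expected increase along the primal step is therefore at most $aLq\|h\|+\frac32\kappa La^2\E_kX^2$. Using this $w$ as a candidate in the definition of $\Psi_{k+1}$, and applying \eqref{eq:ascent}, we find
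\[
\E_k\frac{\Psi_{k+1}-\Psi_k}b\le-2\mu^2q^2+\mu q\big(\kappa r\|h\|+\|\E_ke^y\|\big)
+\E_k\Big[\tfrac32\kappa Lr\,aX^2+\mu\delta^yY+\tfrac\mu2bY^2\Big].
\]
The middle term is at most $\mu^2q^2+\frac12\kappa^2r^2\|h\|^2+\frac12\E_k\|e^y\|^2$. Rearranging and multiplying by $8\kappa^2$ gives
\begin{equation}\label{eq:dual}
8L^2q^2\le4\kappa^4r^2\|h\|^2+8\kappa^2\,\E_k\Big[\frac{\Psi_k-\Psi_{k+1}}b+\tfrac12\|e^y\|^2+\tfrac32\kappa Lr\,aX^2+\mu\delta^yY+\tfrac\mu2bY^2\Big].
\end{equation}

\emph{Time scales.} Since $c\le u_k\le v_k$, we have $r\le(\gamma_x/\gamma_y)v_k^{\beta-\alpha}\lesssim1$. The inequality $t^{\alpha-\beta}\le1+t^\alpha$ for $t\ge0$ now yields
\[
4\kappa^4r^2\le(T/v_k^2)^{\alpha-\beta}\le1+T^\alpha a^2/\gamma_x^2 .
\]
As $\|h\|^2\le\E_kX^2$, the first term on the right of \eqref{eq:dual} is at most $\|h\|^2+\gamma_x^{-2}\,\E_k[T^\alpha a^2X^2]$. Substitute \eqref{eq:dual} into \eqref{eq:primal} and cancel $\|h\|^2$. Each remaining error is at most a constant times a term of \eqref{eq:R}.
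\end{proof}

It remains to sum the remainders, which requires no expectations.

\begin{Lem}[Total remainder]\label{lem:remainder}
Under Assumptions~\ref{ass:sc}--\ref{ass:graph}, on every sample path,
\[
\sum_{k<K}R_k\lesssim\tau I_\beta+\tau^2(1+I_{2\beta})+T^\alpha I_{2\alpha}+DI_1 .
\]
\end{Lem}

\begin{proof}
All sums over $k$ stop at $K-1$.

\emph{Step lengths.} Since $v_k\le v_{i,k}$ and $u_k\le u_{i,k}$, we have $Y_k\le C$, and Lemma~\ref{lem:acc}(b) gives
\begin{equation}\label{eq:steps}
\sum_ka_kX_k^2\le\gamma_xI_\alpha,\quad
\sum_kb_kY_k^2\le\gamma_yI_\beta,\quad
\sum_ka_k^2X_k^2\le\gamma_x^2I_{2\alpha},\quad
\sum_kb_k^2Y_k^2\le\gamma_y^2I_{2\beta}.
\end{equation}
Moreover $I_\alpha\lesssim I_\beta$ and $I_{2\alpha}\lesssim I_{2\beta}$. This handles the first three terms of \eqref{eq:R}.

\emph{Consensus.} Averaging with $W$ multiplies the consensus error by at most $\sigma$. Projection does not increase it, because its square is half the mean squared distance between two nodes. Thus $\delta^y_{k+1}\le\sigma(\delta^y_k+b_kY_k)$, and
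\begin{equation}\label{eq:cons}
\delta^y_k\le\sigma^k\delta^y_0+\sum_{l=1}^k\sigma^l\,b_{k-l}Y_{k-l}.
\end{equation}
The same holds for $\delta^x_k$ with $aX$ in place of $bY$. By the triangle inequality in $\ell^2$ and \eqref{eq:steps},
\[
\sum_k\big((\delta^x_k)^2+(\delta^y_k)^2\big)\lesssim\tau^2(1+I_{2\beta}).
\]

\emph{Bias.} Lemma~\ref{lem:acc}(a) gives $\big(1-(v_k/v_{i,k})^\alpha\big)^2\le1-v_k/v_{i,k}\le D/v_{i,k}$. With Assumption~\ref{ass:smooth}, this implies
\[
\|e^x_k\|^2\le2D\avg_i v_{i,k}^{-1}\|g^x_{i,k}\|^2+2L^2\big((\delta^x_k)^2+(\delta^y_k)^2\big),
\]
and likewise for $e^y_k$. By Lemma~\ref{lem:acc}(b), $\sum_k(\|e^x_k\|^2+\|e^y_k\|^2)\lesssim DI_1+\tau^2(1+I_{2\beta})$.

\emph{Cross term.} For $1\le l\le k$, the bounds $b_k\le b_{k-l}$ and $Y_k\le C$ give
\[
2b_{k-l}Y_{k-l}Y_k\le b_{k-l}Y_{k-l}^2+b_kY_k^2+C^2(b_{k-l}-b_k).
\]
For fixed $l$, the right side sums over $k\ge l$ to at most $2\gamma_yI_\beta+lC^2b_0$. Multiply \eqref{eq:cons} by $Y_k$ and sum, using $\sum_{l\ge0}\sigma^l=\tau$ and $\sum_ll\sigma^l\le\tau^2$:
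\[
\sum_k\delta^y_kY_k\le\tau C\delta^y_0+\tau\gamma_yI_\beta+\tau^2C^2b_0\lesssim\tau I_\beta+\tau^2 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:thm}

\begin{proof}
Choosing $w=y^*(\bar x_k)$ in \eqref{eq:Psi} and using Lemma~\ref{lem:inner}(a) shows that $0\le\Psi_k\le2C^2/\mu$. The weights $1/a_k$ and $1/b_k$ are nondecreasing, so summation by parts gives
\begin{equation}\label{eq:abel}
\sum_{k<K}\frac{\Phi_k-\Phi_{k+1}}{a_k}\le\frac{\Phi^{\max}-\Phi^*}{a_{K-1}}\lesssim K^\alpha,\qquad
\sum_{k<K}\frac{\Psi_k-\Psi_{k+1}}{b_k}\le\frac{2C^2}{\mu\,b_{K-1}}\lesssim K^\beta .
\end{equation}
Sum \eqref{eq:descent}, take expectations, and apply Lemma~\ref{lem:remainder} with $I_\beta\lesssim K^{1-\beta}$. For every $K\ge1$ we obtain
\begin{equation}\label{eq:allK}
\sum_{k<K}\E\|\nabla\Phi(\bar x_k)\|^2\lesssim K^\alpha+\tau K^{1-\beta}+\tau^2(1+I_{2\beta})+T^\alpha I_{2\alpha}+\tau\log(2n)\log(2K).
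\end{equation}
Condition \eqref{eq:K} gives $\tau^2\lesssim K^\beta$ and $T\lesssim K$. Also $I_s\le(c^{1-s}+M^{1-s})\log(M/c)$ for every $s>0$. Therefore
\[
\tau^2(1+I_{2\beta})=\tilde{\mathcal O}(K^\beta+K^{1-\beta}),\qquad
T^\alpha I_{2\alpha}=\tilde{\mathcal O}(K^\alpha+K^{1-\alpha}).
\]
Dividing \eqref{eq:allK} by $K$ and using $\tau\le2/(1-\rho_W)$ proves \eqref{eq:rate}.
\end{proof}

\subsection{Extending the proof to two variants}\label{app:ext}

The proof of Theorem~\ref{thm:main} does not use this subsection.

In the matrix form of D-AdaST \citep[Eq.~(7)]{huang2024}, the quantities $v_{i,k}$ and $u_{i,k}$ are computed from $m^z_{i,k+1}$ in place of $\hat m^z_{i,k}$. The constants in that paper depend on $\zeta=\max\{\zeta_v,\zeta_u\}$. By their Eq.~(8), read as a bound over all sample paths, this number satisfies
\begin{equation}\label{eq:zeta}
v_{i,k}^{-\alpha}\le(1+\zeta)\big(\avg_jv_{j,k}\big)^{-\alpha},\qquad
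u_{i,k}^{-\beta}\le(1+\zeta)\big(\avg_ju_{j,k}\big)^{-\beta}.
\end{equation}

\begin{Prop}\label{prop:zeta}
If the hidden constants may depend on $\zeta$, then Theorem~\ref{thm:main} holds without the factor $\log(2n)$, both for Algorithm~\ref{alg} and for the matrix form.
\end{Prop}

\begin{proof}
In both cases \eqref{eq:zeta} gives $v_{i,k}\gtrsim\max\{\bar m^x_{k+1},\bar m^y_{k+1}\}$ and $u_{i,k}\gtrsim\bar m^y_{k+1}$. The sums in Lemma~\ref{lem:acc}(b) are therefore at most a constant times $\sum_k(\bar m^z_{k+1}-\bar m^z_k)(\bar m^z_{k+1})^{-s}\le I_s$.

Replace the minima over nodes in \eqref{eq:ref} by averages. The properties listed after \eqref{eq:ref} persist, so Lemma~\ref{lem:descent} and \eqref{eq:abel} are unchanged. The ratios $v_k/v_{i,k}$ and $u_k/u_{i,k}$ are now bounded by a constant, so only the bias step of Lemma~\ref{lem:remainder} needs a new argument.

By \eqref{eq:unroll}, the root mean square over $i$ of $\hat m^z_{i,k}-\bar m^z_k$ is at most $C^2\sum_{l\ge0}\sigma^l=\tau C^2$. By Jensen's inequality, so is that of $m^z_{i,k+1}-\bar m^z_k$. Using $|1-t^\alpha|\le|1-t|$ and the Cauchy--Schwarz inequality,
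\[
\big\|\avg_i(\tilde g^x_{i,k}-g^x_{i,k})\big\|^2
\le\avg_i(v_{i,k}-v_k)^2\cdot\avg_iv_{i,k}^{-2}\|g^x_{i,k}\|^2
\le2\tau^2C^4\avg_iv_{i,k}^{-2}\|g^x_{i,k}\|^2,
\]
and likewise for $y$. Hence $DI_1$ in Lemma~\ref{lem:remainder} is replaced by $\tau^2I_2\le\tau^2/c$. This was the only term involving $n$.
\end{proof}

Finally, the upper bound on $\Phi$ can be dropped if the constants may depend on the network.

\begin{Prop}\label{prop:lower}
Let Assumptions~\ref{ass:sc}--\ref{ass:graph} hold and let $\Phi^*>-\infty$. For a fixed problem, network and input, Algorithm~\ref{alg} satisfies
\[
\frac1K\sum_{k<K}\E\|\nabla\Phi(\bar x_k)\|^2=\mathcal O\big((K^{\alpha-1}+K^{-\beta})\log(2K)\big).
\]
\end{Prop}

\begin{proof}
The constants in Lemmas~\ref{lem:descent} and~\ref{lem:remainder} do not involve $\Phi^{\max}-\Phi^*$. Put $\theta=\max\{\alpha,1-\beta\}$ and $Q_k=8\kappa^2(\Psi_k-\Psi_{k+1})/b_k+AR_k$.

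For sums over $k\le j$, Lemmas~\ref{lem:acc}(b) and~\ref{lem:remainder} use $M$ only as an upper bound for the numbers $m^z_{i,j+1}$. By Lemma~\ref{lem:acc}(a), we may take this bound to be $v_j+D\le(1+D/c)v_j$. Together with the second summation by parts in \eqref{eq:abel}, this gives $\sum_{k\le j}Q_k\le Bv_j^\theta$ for all $j$, with $B$ deterministic and independent of $j$. Summing by parts once more,
\[
\sum_{k<K}v_k^{-\alpha}Q_k\le B\Big(M^{\theta-\alpha}+\alpha\int_c^Mt^{\theta-\alpha-1}dt\Big)\le BM^{\theta-\alpha}\big(1+\log(M/c)\big).
\]
Now multiply \eqref{eq:descent} by $a_k$, sum, take expectations, and use $a_k\ge\gamma_xM^{-\alpha}$ on the left:
\[
\sum_{k<K}\E\|\nabla\Phi(\bar x_k)\|^2\le\frac{2(\Phi_0-\Phi^*)}{\gamma_x}M^\alpha+BM^\theta\big(1+\log(M/c)\big).
\]
Since $M=c+KC^2$, dividing by $K$ gives the claim.
\end{proof}

\end{document}
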